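# DUAL FUNCTIONS FOR THE GENERALIZED EQUILIBRIUM PROBLEM: THE EXACT RANGE CONDITION FOR CYCLIC MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Résumé**

Nous caractérisons les ensembles $Y$ tels que toute application monotone d'un convexe dans $Y$ soit cycliquement monotone. Nous en déduisons les ensembles de valeurs des contraintes qui forcent l'existence d'une fonction duale pour un problème d'équilibre monotone dont les sous-problèmes lagrangiens admettent des solutions.

**Abstract**

The Lagrangian dual of a monotone equilibrium problem is a monotone mapping, which need not derive from a dual function. We determine which sets of constraint values force it to do so, on every convex set of prices where it is defined. All monotone mappings from convex sets into a given set $Y$ are cyclically monotone if and only if no planar projection of $Y$ contains a compact set of positive area. This extends the Saks–Yu theorem on finite ranges to a necessary and sufficient condition. For a bounded convex domain with nonempty interior and a Borel set $Y$ of $\sigma$-finite two-dimensional measure, the exact condition is that $Y$ meet every $C^2$ surface in a null set. In this last statement, $C^2$ cannot be replaced by $C^1$, and $\sigma$-finiteness cannot be dropped.

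**Keywords:** Generalized equilibrium problem, Lagrangian duality, cyclic monotonicity, Saks–Yu theorem, rectifiability, decomposition.

## 1 Introduction

In convex programming, pricing the constraints produces a concave dual function. For the equilibrium problem (Blum and Oettli [7]), Marcotte and Zhu [13] showed that it produces a monotone dual mapping, and used this duality for decomposition. The mapping derives from a dual function exactly when it is cyclically monotone, in which case the priced equilibria solve an optimization problem. The proof of monotonicity in [13] uses no convexity, so it applies to any decision set on which the priced problems are solvable. This raises the question studied here: for which sets of constraint values is a monotone dual mapping necessarily cyclically monotone?

The same question arises in mechanism design, where cyclic monotonicity characterizes the allocation rules that admit truthful payments (Rochet [15]). Saks and Yu [18], extending work of Bikhchandani et al. [6], proved that a monotone mapping with convex domain and finite range is cyclically monotone. For finite ranges, the role of the domain has been analyzed by Ashlagi et al. [4] and by Kushnir and Lokutsievskiy [12]. For infinite ranges, the criteria known to us impose a condition on the mapping, such as vanishing circulation (Jehiel et al. [11], Archer and Kleinberg [3], Berger et al. [5]), or sufficient conditions on the valuations (Carbajal and Müller [8]). A survey of cyclic monotonicity is given in [9]. We know of no earlier necessary and sufficient condition on the range.

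In this paper, we give such a condition. Monotonicity implies cyclic monotonicity for all mappings from convex sets into $Y$ if and only if all planar projections of $Y$ have inner measure zero (Theorem 2). No regularity of $Y$ is assumed. On convex domains with nonempty interior, it suffices that $Y$ be a purely 2-unrectifiable Borel set. If the domain is also bounded and $Y$ is a Borel set of $\sigma$-finite two-dimensional measure, the exact condition is that $Y$ meet every $C^2$ surface in a null set (Theorem 3). In particular, some $C^1$ surfaces force a potential on such domains, while no $C^2$ surface does. We close with consequences for separable problems that are solvable at all admissible prices (Theorem 4).

Sufficiency in Theorem 2 is the easier half. It rests on the absence of a singular part in the curl of a monotone mapping, a fact that belongs to the structure theory of Alberti and Ambrosio [2] and that we prove directly. Necessity requires a monotone mapping with nonzero curl whose values lie in a prescribed compact set of positive area, possibly totally disconnected. We obtain it by combining a theorem of Uy [20] on holomorphic functions with an existence lemma for equilibrium problems on nonconvex sets. The appearance of $C^2$ surfaces has an antecedent in Alberti's theorem [1] on the singular sets of convex functions.

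## 2 Basic definitions and properties

Let $X$ be a nonempty set, $\Phi$ a real bifunction on $X\times X$, and $\Theta$ a function from $X$ to $R^m$. Let $C$ be a closed convex cone, $C^*=\{p:\langle p,y\rangle\ge0\ \forall y\in C\}$ and $\Gamma=\{x\in X:\Theta(x)\in-C\}$. An equilibrium is a point $x^*\in\Gamma$ such that $\Phi(x^*,x)\ge0$ for all $x\in\Gamma$. As in [13], we associate with a price $p$ the set $S(p)$ of points $x\in X$ satisfying

$$\Phi(x,x')+\langle p,\Theta(x')-\Theta(x)\rangle\ge0\quad\forall x'\in X,\tag{1}$$

and we call $\Omega(p)=\Theta(S(p))$ the **dual mapping**. A **primal-dual solution** is a pair $(x^*,p^*)$ with $p^*\in C^*$, $x^*\in S(p^*)\cap\Gamma$ and $\langle p^*,\Theta(x^*)\rangle=0$. Its first component is an equilibrium. The bifunction $\Phi$ is **monotone** if $\Phi(x,x')+\Phi(x',x)\le0$ for all $x,x'$, and **skew-symmetric** if equality always holds.

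Let $P$ be a convex subset of a real vector space $W$. A **mapping on** $P$ assigns to each $p\in P$ a *nonempty* set $T(p)$ of linear functionals on $W$. When $W=R^m$, these are identified with vectors. The mapping is **cyclically monotone** if

$$\sum_{i=0}^{n-1}\langle y_i,p_{i+1}-p_i\rangle\le0\quad\text{whenever } y_i\in T(p_i),\ p_n=p_0,\tag{2}$$

and **monotone** if this holds for $n=2$. By Rockafellar's theorem ([16, Theorem 24.8], [15]), $T$ is cyclically monotone if and only if it has a **potential**, i.e., a real convex function $f$ on $P$ such that

$$f(p')\ge f(p)+\langle y,p'-p\rangle\quad\forall p,p'\in P,\ \forall y\in T(p).\tag{3}$$

If $\Phi$ is monotone and $S$ is nonempty on $P$, adding two instances of (1) shows that $-\Omega$ is monotone on $P$ [13, Theorem 2]. We call $d$ a **dual function** on $P$ if $-d$ is a potential of $-\Omega$. Such a function reveals an optimization problem behind the equilibrium problem.

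**Proposition 1** *Let $d$ be a dual function on $P$ and set $c(x)=\sup_{p\in P}\{d(p)-\langle p,\Theta(x)\rangle\}$. Then*

$$c(x)+\langle p,\Theta(x)\rangle\ge d(p)\quad\forall x\in X,\ p\in P,\quad\text{with equality if }x\in S(p).\tag{4}$$

*If $P=C^*$ and $(x^*,p^*)$ is a primal-dual solution, then $x^*$ minimizes $c$ on $\Gamma$, $p^*$ maximizes $d$, and $c(x^*)=d(p^*)$.*

**Proof.** The inequality follows from the definition of $c$. If $x\in S(p)$, then (3) says that the supremum defining $c(x)$ is attained at $p$. Finally, (4) gives $c\ge d$ on $\Gamma\times C^*$, with equality at $(x^*,p^*)$. □

Let $T$ be monotone on $P$ and $a,b\in P$. The function $t\mapsto\langle T(a+t(b-a)),b-a\rangle$ is nondecreasing, and single-valued outside a countable set. We denote its integral over $[0,1]$ by $I_T(a,b)$. This integral is additive along lines and satisfies

$$I_T(a,b)=-I_T(b,a),\qquad I_T(a,b)\ge\langle y,b-a\rangle\quad\forall y\in T(a).\tag{5}$$

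The **circulation** of $T$ around a triangle $\Delta$ with vertices $a,b,c$ is $\oint_\Delta T=I_T(a,b)+I_T(b,c)+I_T(c,a)$. It vanishes if $T$ has a potential. Triangles are closed and solid. We write $|A|$ for Lebesgue measure, $|A|_*$ for inner measure, $\mathcal H^2$ for two-dimensional Hausdorff measure, and $J$ for the planar rotation by a right angle.

We will use the following published results.

**(A)** (Mignot [14], [17, Chapter 12].) Let $T$ be monotone on an open convex set $P\subseteq R^m$, and let $\hat T$ be a maximal monotone extension. Then $\hat T$ is locally bounded and upper semicontinuous on $P$, and the sets $\hat T^{-1}(y)$ are convex. Almost every $p\in P$ is **regular**: $\hat T(p)=T(p)$ is a single point $y$, and there is a monotone matrix $DT(p)$ such that $y'=y+DT(p)(p'-p)+o(\|p'-p\|)$, uniformly for $y'\in\hat T(p')$.

**(B)** ([10, 3.1.8, 3.2.2, 3.2.3].) A measurable set on which a function is differentiable is a countable union of measurable sets on which the function is Lipschitz continuous. Where the derivative is injective, "Lipschitz" can be replaced by "bi-Lipschitz". The area formula applies on these sets.

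**(C)** (Whitney; see [10, 3.1.15, 3.1.16] and [19, Chapter VI].) Outside a set of arbitrarily small measure, a Lipschitz function agrees with a $C^1$ function, and a function with Lipschitz derivative agrees with a $C^2$ function. If $E\subset R^2$ is compact, $\gamma:E\to R^2$ is Lipschitz and $|g(u')-g(u)-\langle\gamma(u),u'-u\rangle|\le L\|u'-u\|^2$ on $E$, then $g$ extends to a function on $R^2$ with Lipschitz derivative.

**(D)** (Uy [20].) If a compact set $E\subset\mathbb C$ has positive area, there is a bounded nonconstant Lipschitz function on $\mathbb C$ that is holomorphic outside $E$.

## 3 Lagrangian Duality and Dual Functions

We begin with the usual path integral criterion (see [3], [11]), in a form that involves only interior triangles.

**Lemma 1** *Let $T$ be monotone on a finite-dimensional convex set $P$. If its circulation vanishes around every triangle in the relative interior of $P$, then $T$ is cyclically monotone.*

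**Proof.** Fix $o\in\operatorname{ri}P$ and set $f(p)=I_T(o,p)$ on $\operatorname{ri}P$. Then $f(p')-f(p)=I_T(p,p')$, so that $f$ is convex by (5). For $p\in P$, $y\in T(p)$, $p'\in\operatorname{ri}P$ and $0<t<1$, monotonicity along $[p,p']$ gives

$$f(p')-f(p+t(p'-p))\ge(1-t)\langle y,p'-p\rangle.$$

The closure $\bar f$ of $f$ is obtained by taking limits along segments issued from $\operatorname{ri}P$ [16, Theorem 7.5]. Letting $t\to0$ shows that $\bar f(p)$ is finite and that $\bar f$ satisfies (3) for $p'\in\operatorname{ri}P$. A second limit along a segment extends (3) to all $p'\in P$. □

**Lemma 2** *If $T$ is monotone on an open convex set $P\subseteq R^m$ and $a,b\in P$, then $I_T(a+v,b+v)\to I_T(a,b)$ as $v\to0$.*

**Proof.** For all but countably many $p\in[a,b]$, the set $\langle\hat T(p),b-a\rangle$ is a single number. At these points, upper semicontinuity gives convergence of the integrands. Local boundedness allows us to use dominated convergence. □

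The next result bounds the circulation by the area of the values actually taken by $T$. The convex hulls of its jumps do not contribute, even when they have positive area. For a planar mapping $T=(T_1,T_2)$ we write $\operatorname{curl}T=\partial_1T_2-\partial_2T_1$ at regular points.

**Theorem 1** *Let $T$ be monotone on an open convex set $P\subseteq R^2$, and let $\Delta\subset P$ be a positively oriented triangle. Then*

$$\oint_\Delta T=\int_\Delta\operatorname{curl}T\tag{6}$$

*and*

$$\Big|\oint_\Delta T\Big|\le2\sqrt{|\Delta|\;|T(\Delta)|_*}.\tag{7}$$

*The constant 2 is optimal.*

**Proof.** A monotone $2\times2$ matrix has the form $M=M_0+aJ$, with $M_0$ symmetric positive semidefinite, and $\det M=\det M_0+a^2$. Hence every monotone planar mapping satisfies

$$(\operatorname{curl}T)^2\le4\det DT\tag{8}$$

wherever it is differentiable.

Let $\rho_\epsilon$ be a standard mollifier and set $T_\epsilon=T*\rho_\epsilon+\epsilon\,\mathrm{Id}$. On a convex neighborhood of $\Delta$, these functions are smooth, strongly monotone, and uniformly bounded for small $\epsilon$. Since they are injective, (8) yields

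$$\int_\Delta(\operatorname{curl}T_\epsilon)^2\le4\int_\Delta\det DT_\epsilon=4|T_\epsilon(\Delta)|\le\text{const}.$$

At a regular point $p$, inserting the expansion from (A) into the convolution with $\nabla\rho_\epsilon$ gives $DT_\epsilon(p)\to DT(p)$. Thus $\operatorname{curl}T_\epsilon$ is bounded in $L^2(\Delta)$ and converges almost everywhere to $\operatorname{curl}T$. It therefore converges in $L^1(\Delta)$. The circulation of $T_\epsilon$ is an average of circulations of $T$ around translates of $\Delta$, so it tends to $\oint_\Delta T$ by Lemma 2. Green's formula for $T_\epsilon$ now gives (6).

Let $A$ be the set of regular points of $\Delta$ where $\det DT>0$. If $p,p'\in A$ have the same image $y$, then $[p,p']\subseteq\hat T^{-1}(y)$. This implies $DT(p)(p'-p)=0$, hence $p'=p$. So $T$ is injective on $A$. By (B), $T(A)$ is measurable and $|T(A)|=\int_A\det DT$. From (6), (8) and the Cauchy–Schwarz inequality we obtain

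$$\Big|\oint_\Delta T\Big|\le2\int_A\sqrt{\det DT}\le2\sqrt{|\Delta|\,|T(A)|},$$

which proves (7). Equality holds for $T=J$. □

Theorem 1 applies in any dimension by restriction. For $w_1,w_2\in W$, define the **planar projection** $\pi y=(\langle y,w_1\rangle,\langle y,w_2\rangle)$. If $T$ is monotone, so is

$$q\mapsto\pi T(o+q_1w_1+q_2w_2),\tag{9}$$

and the two mappings have the same line integrals on corresponding segments.

**Corollary 1** *Let $T$ be monotone on an open convex set $P\subset R^m$ of diameter $\delta<\infty$. If all orthogonal projections of $T(P)$ onto planes have inner measure at most $a$, then there is a function $f$ such that*

$$f(p')\ge f(p)+\langle y,p'-p\rangle-\delta\sqrt{2a}\quad\forall p,p'\in P,\ \forall y\in T(p).$$

**Proof.** Take $f(p)=I_T(o,p)$ with $o\in P$. Apply (7) to the triangle $o,p,p'$, whose area is at most $\delta^2/2$, and use (5). □

We now turn to the converse. The following existence result requires no convexity of the feasible set. It assumes instead that the curl is confined to that set.

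**Lemma 3** *Let $E\subset R^n$ be nonempty and compact, and let $G:R^n\to R^n$ be continuous and strongly monotone. Assume that the circulation of $G$ vanishes around every triangle disjoint from $E$. Then there exists $\bar u\in E$ such that*

$$I_G(\bar u,u')\ge0\quad\forall u'\in E.$$

**Proof.** Let $o$ be the zero of $G$. If $o\in E$, take $\bar u=o$ and use (5).

Otherwise, set $f(u)=I_G(o,u)$. This function is continuous and strictly increasing along the rays issued from $o$. Let $\bar u$ minimize $f$ on $E$, and let $U=\{u:f(u)<f(\bar u)\}$. The set $U$ is open, star-shaped about $o$, and disjoint from $E$. If $u\in U$ and $v$ is close to $u$, the triangle $o,u,v$ lies in $U$, whence $f(v)-f(u)=I_G(u,v)$. Therefore $\nabla f=G$ on $U$.

Fix $u'\in E$ and $u\in[o,\bar u)\subset U$. The function

$$\varphi(t)=I_G(u,u+t(u'-u))$$

is convex because $G$ is monotone, and $\varphi(0)=0$. Let $t_0\in(0,1]$ be the first time at which the segment from $u$ to $u'$ leaves $U$. Since $\nabla f=G$ before that time, we have $\varphi(t_0)=f(\bar u)-f(u)>0$. Convexity then gives $I_G(u,u')=\varphi(1)>0$. It remains to let $u$ tend to $\bar u$. □

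**Proposition 2** *Let $m\ge2$ and assume that*

(i) *$E\subset R^2$ is compact and has positive area,*

(ii) *$h:R^2\to R^{m-2}$ has a Lipschitz derivative, and $Y_0=\{(u,h(u)):u\in E\}$ (so that $Y_0=E$ if $m=2$),*

(iii) *$P\subset R^m$ is bounded and convex, with nonempty interior.*

*Then there is a locally Lipschitz skew-symmetric bifunction $\Psi$ on $R^m\times R^m$ such that the sets*

$$T(p)=\{y\in Y_0:\Psi(y,y')\ge\langle p,y'-y\rangle\ \ \forall y'\in R^m\}\tag{10}$$

*are nonempty for all $p\in P$, and $T$ is monotone but not cyclically monotone on $P$. Some single-valued selection of $T$ also fails to be cyclically monotone.*

**Proof.** We write $y=(u,z)$ and $p=(q,s)$, with $u,q\in R^2$.

*Step 1: a field whose curl is carried by $E$.* Let $\phi$ be the function given by (D). It is not entire, by Liouville's theorem. By Morera's theorem, its complex integral around some triangle is nonzero. After multiplying $\phi$ by a complex constant, we may assume that this integral has a nonzero real part and that the Lipschitz constant of $\phi$ is at most $1/2$.

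Set $V=(\operatorname{Re}\phi,-\operatorname{Im}\phi)$ and $G=\mathrm{Id}+V$. The circulation of $V$ is the real part of the complex integral of $\phi$. It vanishes around triangles disjoint from $E$, but not around all triangles. By Green's formula for Lipschitz fields, $\operatorname{curl}G\neq0$ on a subset of $E$ of positive area.

*Step 2: existence.* Let $L$ be a Lipschitz constant of $Dh$, and consider the slab $P_0=\{(q,s):4L\|s\|\le1\}$. For $p\in P_0$, the field

$$G_p(u)=G(u)-q-Dh(u)^Ts$$

is strongly monotone with modulus $1/4$, and has the same circulations as $V$. For $y=(u,h(u))$ and $y'=(u',h(u'))$ we have $I_{G_p}(u,u')=I_G(u,u')-\langle p,y'-y\rangle$. By Lemma 3, the set

$$T_0(p)=\{y\in Y_0:I_G(u,u')\ge\langle p,y'-y\rangle\ \ \forall y'\in Y_0\}$$

is nonempty. Since $I_G$ is skew-symmetric, adding two such inequalities shows that $T_0$ is monotone on $P_0$.

*Step 3: a violated cycle.* If $u\in E$ and $p=(G(u),0)$, then $G_p(u)=0$. By (5),

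$$(u,h(u))\in T_0(G(u),0).\tag{11}$$

Choose a density point $u^0$ of $E$ at which $G$ has a nonsymmetric derivative $M$. The linear mapping $M^T$ has nonzero circulation, so there are vectors $v_0,\dots,v_n=v_0$ with

$$\theta=\sum_i\langle v_i,M(v_{i+1}-v_i)\rangle>0.$$

By density, we can select points $u_i=u^0+tv_i+o(t)$ in $E$ as $t\downarrow0$, with $u_n=u_0$. For the pairs (11) associated with these points, the sum in (2) equals

$$\sum_i\langle u_i-u^0,G(u_{i+1})-G(u_i)\rangle=t^2\theta+o(t^2).$$

Thus $T_0$ fails to be cyclically monotone on every neighborhood of $p^0=(G(u^0),0)$. Since $G$ is injective, one single-valued selection contains all the pairs (11).

*Step 4: scaling and penalization.* Take $o\in\operatorname{int}P$ and $\lambda>0$ so small that $\ell(p)=p^0+\lambda(p-o)$ maps $P$ into $P_0$. Let $\delta(y)$ be the distance from $y$ to $Y_0$. For a constant $K$ to be chosen, set $r=K(\delta+\delta^2)$ and

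$$\lambda\Psi(y,y')=I_G(u,u')-\langle\ell(0),y'-y\rangle+r(y')-r(y).$$

For $y\in Y_0$ we obtain

$$\lambda\big[\Psi(y,y')-\langle p,y'-y\rangle\big]=\big[I_G(u,u')-\langle\ell(p),y'-y\rangle\big]+r(y').$$

Replace $y'$ by a nearest point of $Y_0$ in the bracket on the right. Since $G$ is Lipschitz and $Y_0$ and $P$ are bounded, the bracket changes by at most $K(\delta(y')+\delta(y')^2)$, for some $K$ independent of $y$, $y'$ and $p$. With this choice of $K$, the set (10) equals $T_0(\ell(p))$. The conclusion follows because $\ell(P)$ is a neighborhood of $p^0$. □

If $Y_0\subseteq-\Theta(X)$, the skew-symmetric bifunction

$$\Phi(x,x')=\Psi(-\Theta(x),-\Theta(x'))\tag{12}$$

satisfies $T(p)\subseteq-\Omega(p)$. The priced problems are then solvable throughout $P$, and there is no dual function on $P$. This bifunction is continuous whenever $\Theta$ is, but it need not be convex in its second argument.

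We can now state the main result.

**Theorem 2** *Let $Y$ be a nonempty set of linear functionals on a real vector space $W$. The following statements are equivalent.*

(i) *No planar projection of $Y$ contains a compact set of positive area.*

(ii) *Every monotone mapping from a convex subset of $W$ into $Y$ is cyclically monotone.*

(iii) *Statement (ii) holds for single-valued mappings.*

*If $W=R^m$ and $Y=-\Theta(X)$, they are also equivalent to the following one.*

(iv) *For every monotone bifunction $\Phi$ on $X$, there is a dual function on each convex set of prices on which $S$ is nonempty.*

**Proof.** Assume (i), and let $T$ be as in (ii). The points of any given cycle span a polytope $P'$ contained in the domain. Consider a nondegenerate triangle $o,o+w_1,o+w_2$ in $\operatorname{ri}P'$. The mapping (9) is defined on an open convex neighborhood of the corresponding planar triangle, and its values lie in $\pi Y$. By (7), the circulation is zero. Lemma 1 shows that $T$ is cyclically monotone on $P'$, which proves (ii). Clearly (ii) implies (iii) and (iv).

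Now let a planar projection $\pi Y$ contain a compact set $E$ of positive area. The vectors $w_1,w_2$ that define $\pi$ are then linearly independent. Apply Proposition 2 with $m=2$ and $P$ the unit disc. Let $T$ be the single-valued selection that it provides. For each $q\in P$, assign to $q_1w_1+q_2w_2$ an element $y\in Y$ with $\pi y=T(q)$. This mapping has the same cyclic sums as $T$, so (iii) fails. Likewise, the bifunction $\Phi(x,x')=\Psi(-\pi\Theta(x),-\pi\Theta(x'))$ violates (iv) on this disc of prices. □

Theorem 2 has a direct translation in mechanism design. Let $A$ be a nonempty set of alternatives and $W$ a vector space of real valuations on $A$. Each alternative acts on $W$ by evaluation. An allocation rule $a:P\to A$ is *weakly monotone* if it is monotone in this sense. It is *implementable* if there are payments $t(v)$ such that

$$v(a(v))-t(v)\ge v(a(v'))-t(v')\quad\forall v,v'\in P.$$

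**Corollary 2** *All weakly monotone rules on convex subsets of $W$ are implementable if and only if, for all $v_1,v_2\in W$, the set $\{(v_1(a),v_2(a)):a\in A\}$ has inner measure zero. This holds for every countable $A$. For $A=[0,1]$ and $W$ the space of Hölder functions of exponent $\alpha\in(0,1]$, it holds exactly when $\alpha>1/2$.*

**Proof.** Implementability is equivalent to cyclic monotonicity [15], so Theorem 2 applies. An $\alpha$-Hölder planar curve has Hausdorff dimension at most $1/\alpha$, and hence zero area if $\alpha>1/2$. Hilbert's square-filling curve is Hölder continuous with exponent $1/2$. □

## 4 Price Sets with Nonempty Interior

The counterexamples in Theorem 2 are defined on two-dimensional sets of prices. When prices can move in all directions, monotonicity is more restrictive and more sets $Y$ force a potential. In this section, a **surface** is a two-dimensional embedded submanifold of $R^m$. A set is **purely 2-unrectifiable** if it meets every $C^1$ surface in an $\mathcal H^2$-null set.

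**Theorem 3** *Let $m\ge2$, let $Y\subseteq R^m$ be a Borel set, and let $P\subseteq R^m$ be convex with nonempty interior. Assume that one of the following conditions holds:*

(i) *$Y$ is purely 2-unrectifiable;*

(ii) *$Y$ has $\sigma$-finite $\mathcal H^2$ measure and meets every $C^2$ surface in an $\mathcal H^2$-null set.*

*Then every monotone mapping $T$ on $P$ such that $T(p)\cap Y\ne\emptyset$ for almost every $p$ is cyclically monotone.*

*Conversely, if $P$ is bounded and $Y$ meets some $C^2$ surface in a set of positive $\mathcal H^2$ measure, there is a monotone mapping from $P$ into $Y$ that is not cyclically monotone. If $Y=-\Theta(X)$, there is also a skew-symmetric $\Phi$ for which $S$ is nonempty on $P$ and no dual function exists on $P$.*

**Proof.** We begin with the converse. Locally, in suitable orthonormal coordinates, the surface is the graph of a $C^2$ function $h$. After a cutoff, $h$ is defined on $R^2$ and has a Lipschitz derivative. By inner regularity, $Y$ contains the part of such a graph that lies over a compact set of positive area. Proposition 2 and (12) apply.

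For the direct part, suppose that $T$ is not cyclically monotone. By Lemma 1, some triangle in $\operatorname{int}P$ has nonzero circulation. Translate the prices and choose orthonormal coordinates $p=(q,s)$, $y=(u,z)$ in which this triangle is $\Delta\times\{0\}$. Let $T^u$ denote the $u$-component of $T$. By Lemma 2, the planar monotone mapping $T^u(\cdot,s)$ has nonzero circulation around $\Delta$ for all $s$ in a ball $B$.

By Fubini's theorem, for almost every $s\in B$ and almost every $q\in\Delta$, the point $(q,s)$ is regular and $T(q,s)\in Y$. Fix such an $s$. By (6) and (8), the derivative of $T^u(\cdot,s)$ is invertible on a set of positive area. By (B), this set has a compact subset of positive area on which $T(\cdot,s)$ is Lipschitz with values in $Y$, and $T^u(\cdot,s)$ is bi-Lipschitz. Inverting $T^u(\cdot,s)$ on this subset, we obtain a compact set $E_s$ of positive area and Lipschitz functions $q_s,h_s$ on $E_s$ such that

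$$(u,h_s(u))\in Y\cap T(q_s(u),s)\quad\forall u\in E_s.\tag{13}$$

Let $Y_s\subseteq Y$ be the graph of $h_s$. By (C), it meets some $C^1$ surface in a set of positive measure, which contradicts (i). If $m=2$, there is no variable $s$, and the same argument contradicts (ii).

Assume now that (ii) holds and $m\ge3$. Write $Y$ as a countable union of Borel sets of finite measure. For one of them, say $Y'$, and some $\eta>0$, the set

$$\Sigma=\{s:\mathcal H^2(Y_s\cap Y')\ge\eta\}$$

is not Lebesgue-null in $R^{m-2}$. It is therefore not covered by finitely many hyperplanes. Hence we can choose inductively an infinite sequence in $\Sigma$, any $m-1$ terms of which are affinely independent.

Take $N$ terms, with $N\eta>(m-2)\mathcal H^2(Y')$. Summing the indicator functions of the corresponding sets $Y_s\cap Y'$ shows that $m-1$ of them have an intersection of positive measure. Let $s_0,\dots,s_{m-2}$ be their indices. The set $\bigcap_jY_{s_j}$ is the graph of a Lipschitz function $h$ over a compact set $E$ of positive area.

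Write $q_j=q_{s_j}$, and let $L$ be a common Lipschitz constant of these functions. For $u,u'\in E$, apply monotonicity to the pairs (13) with data $(u,s_j)$ and $(u',s_i)$. This gives

$$\begin{aligned}\langle h(u')-h(u),s_j-s_i\rangle+\langle u'-u,q_j(u)-q_i(u)\rangle&\le\langle u'-u,q_i(u')-q_i(u)\rangle\\&\le L\|u'-u\|^2.\end{aligned}$$

The left-hand side changes sign when $i$ and $j$ are exchanged. Consequently, the functions $g_j=\langle h,s_j-s_0\rangle$ satisfy

$$|g_j(u')-g_j(u)-\langle q_0(u)-q_j(u),u'-u\rangle|\le L\|u'-u\|^2.$$

By (C), each $g_j$ extends to a function with Lipschitz derivative. So does $h$, because the vectors $s_j-s_0$ form a basis of $R^{m-2}$. By (C) again, $h$ agrees with a $C^2$ function on a subset of $E$ of positive area. This contradicts (ii). □

The following example shows that condition (i) is not necessary, and that $\sigma$-finiteness is needed in condition (ii).

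**Proposition 3** *There is a closed set $Y\subset R^3$ such that*

(i) *$Y$ meets every $C^2$ surface in an $\mathcal H^2$-null set,*

(ii) *$Y$ contains a $C^1$ surface, to which Theorem 3(ii) therefore applies,*

(iii) *some monotone mapping from $R^2\times(0,1)$ into $Y$ fails to be cyclically monotone on every nonempty open convex subset.*

**Proof.** Let $N_1=10$, $N_{k+1}=N_k^{10}$ and $j_k(s)=\lfloor N_k^2s\rfloor$. For $\xi\in R$ and $s\in(0,1)$, define

$$H(\xi,s)=\sum_{k\ge1}N_k^{-3}\Big[2j_k(s)+(-1)^{j_k(s)}\sin(N_k^2\xi)\Big].$$

The $k$th term is nondecreasing in $s$ and bounded by $3/N_k$. Its $\xi$-derivative is bounded by $1/N_k$. Let $Y$ be the closure of the set of all points $(u,H(u_1,s))$, where $u=(u_1,u_2)\in R^2$. For fixed $s$ these points form a $C^1$ surface, which proves (ii).

To prove (iii), set

$$w(u,s)=\tfrac12\|u\|^2-\int_0^sH(u_1,t)\,dt.$$

Since $|\int_0^s(-1)^{j_k(t)}dt|\le N_k^{-2}$, the integral defining $w$ is $C^2$ in $u_1$, with second derivative bounded by $\sum_k1/N_k<1/2$. Hence $w$ is strongly convex in $u$. It is concave in $s$, with supergradient $-H(u_1,s)$.

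Define $T(q,s)=(u,H(u_1,s))$, where $u$ is the unique solution of $\nabla_uw(u,s)+Ju=q$. For two values $(u,z)=T(q,s)$ and $(u',z')=T(q',s')$, the skew-symmetry of $J$, convexity in $u$ and concavity in $s$ yield

$$\begin{aligned}\langle q-q',u'-u\rangle&\le w(u',s)-w(u,s)+w(u,s')-w(u',s')\\&\le(z'-z)(s'-s).\end{aligned}$$

Thus $T$ is monotone. For fixed $s$, the function $q\mapsto u$ is $C^1$, with Jacobian $(\nabla_u^2w+J)^{-1}$. This matrix is nowhere symmetric, which proves (iii).

It remains to prove (i). The $k$th partial sum $H_k(\cdot,s)$ depends on $s$ only through $j_k(s)$. Therefore $Y$ is covered by the $N_k^2$ layers

$$\{(u,z):|z-H_k(u_1,s)|\le\eta_k\},\qquad\eta_k=4N_k^{-10}.$$

We examine a $C^2$ surface near one of its points.

If the tangent plane is not vertical, the surface is locally a $C^2$ graph $z=g(u_1,u_2)$. Fix $u_2$ and let $u_1$ range over a bounded interval. Discard the set where $|\sin(N_k^2u_1)|<N_k^{-1/2}$, which has length $O(N_k^{-1/2})$. On the $O(N_k^2)$ remaining intervals, and for large $k$,

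$$|\partial_1^2(g-H_k)|\ge N_k^{1/2}-2N_{k-1}-O(1)\ge1.$$

On each of these intervals, the set where $|g-H_k|\le\eta_k$ thus has length $O(\sqrt{\eta_k})$. Summing over intervals and layers, the set of $u_1$ for which the surface point lies in $Y$ has length $O(N_k^{-1/2}+N_k^4N_k^{-5})$. This tends to zero.

If the tangent plane is vertical, the surface has a local parametrization $(u(t,z),z)$ with $\|\partial_zu\|\le1$. For fixed $t$, the function $z\mapsto z-H_k(u_1(t,z),s)$ has derivative at least $1/2$. The layers then account for a set of $z$ of length at most $4\eta_kN_k^2$, which also tends to zero.

In both cases, Fubini's theorem completes the proof. □

Theorem 3 gives an exact criterion for bounded $P$ and Borel sets $Y$ of $\sigma$-finite measure. We do not obtain an exact criterion for a given full-dimensional $P$ beyond these cases. Theorem 2 is subject to neither restriction.

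## 5 Consequences for Decomposition

We return to the separable problems of [13], where $X=X_1\times\dots\times X_I$ and

$$\Phi(x,x')=\sum_i\Phi_i(x_i,x_i'),\qquad\Theta(x)=\sum_i\Theta_i(x_i).$$

Let $S_i$ and $\Omega_i$ be the solution mapping and dual mapping of block $i$, and let $\Pi$ be the projection onto $C^*$. The first algorithm of [13], written with variable steps, is

$$x^k\in S(p^k),\qquad p^{k+1}=\Pi(p^k+\rho_k\Theta(x^k)),\qquad p^0\in C^*.\tag{14}$$

Its analysis in [13] requires strong monotonicity. The range condition can be used instead, and it only needs to be checked block by block.

**Theorem 4** *Let $m\ge2$ and assume that*

(i) *$C\cap(-C)=\{0\}$,*

(ii) *each $\Phi_i$ is monotone and vanishes on the diagonal,*

(iii) *each $S_i$ is nonempty on $C^*$,*

(iv) *for each $i$, there is a Borel set $Y_i$ satisfying (i) or (ii) of Theorem 3 that meets $\Omega_i(p)$ for almost every $p\in C^*$.*

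*Then there are a dual function $d$ on $C^*$ and costs $c_i:X_i\to(-\infty,+\infty]$ such that, for every primal-dual solution $(x^*,p^*)$, the price $p^*$ maximizes $d$ and $x^*$ solves*

$$\min_{x\in X}\ \sum_ic_i(x_i)\quad\text{subject to}\quad\sum_i\Theta_i(x_i)\in-C.$$

*If, moreover, a primal-dual solution exists, $\Theta$ is bounded, and the positive steps satisfy $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$, then the prices generated by (14) converge to a maximizer of $d$.*

**Proof.** By (i), $C^*$ has nonempty interior. By (ii), $S(p)=\prod_iS_i(p)$. Theorem 3, applied to $-\Omega_i$ and $-Y_i$, provides a dual function $d_i$ for each block. Proposition 1 provides the corresponding costs $c_i$. Then $d=\sum_id_i$ is a dual function, and (4) holds with $c=\sum_ic_i$. The first assertion follows as in Proposition 1.

Iteration (14) is now the classical projected supergradient method for $d$. For every maximizer $\bar p$,

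$$\|p^{k+1}-\bar p\|^2\le\|p^k-\bar p\|^2-2\rho_k\big(d(\bar p)-d(p^k)\big)+\rho_k^2\|\Theta(x^k)\|^2.$$

Hence $\|p^k-\bar p\|$ converges and $\limsup d(p^k)=d(\bar p)$. The function $d$ is Lipschitz continuous, since it has bounded supergradients. Some cluster point of $\{p^k\}$ is thus a maximizer. Taking it as $\bar p$ shows that the whole sequence converges. □

Assumption (iv) holds in the following two situations.

First, suppose that every component of $\Theta_i$, except possibly one, takes its values in a Lebesgue-null set. This is the case when the component is a function of integer variables only. The set $\Theta_i(X_i)$ is then contained in a purely 2-unrectifiable Borel set, because every point of a $C^1$ surface is a noncritical point of one of those $m-1$ coordinates. Such a set can have Hausdorff dimension $m$. For nonconvex blocks of this kind, (iii) is a substantial assumption, and the theorem can also be read as an obstruction: a block whose responses violate (2) has no equilibrium at some price in $C^*$.

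Second, in the convex setting of [13], where (iii) follows from Ky Fan's theorem, suppose that $X_i$ is a polytope and $\Theta_i$ is affine. Then (iv) holds if, at almost every price, block $i$ has a solution at a vertex or on an edge of $X_i$. Such a block can therefore lack a dual function only if, on a set of prices of positive measure, all its solutions lie in the relative interiors of faces of dimension at least two.
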